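\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nr}[1]{\|\cdot\|_{#1}}

\title{On sharp bracketing conditions for generalized empirical measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: {\small We prove a Donsker theorem for empirical processes with random, signed, square summable weights, and we determine how much bracketing entropy such a theorem can tolerate. For a pregaussian class with $L^r$ bracketing entropy $H$, the classical condition $\int_0^1\sqrt{H(\e)}\,d\e<\infty$ can be replaced by $\int_0^1\e H(\e)\,d\e<\infty$ as soon as $r>2$. A further logarithm is gained when $r=\infty$. For every $r\in[2,\infty]$ the resulting integral test is necessary and sufficient, among entropy bounds satisfying a mild regularity condition. The case $r=2$ contains Varron's bracketing Donsker theorem, without its sign, summability, balance and semimetric assumptions.}

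\section{Introduction}
Throughout, $\ell^r$ is the usual space of real sequences $\ba=(a_i)_{i\ge1}$, with norm $\nr{r}$. Given a probability measure $Q$ on a measurable space $\X$, we write $Q(f):=\int f\,dQ$, and $\nr{Q,r}$ for the norm of $L^r(Q)$. For a class $\F$ of measurable real functions we put $F:=\sup_{f\in\F}|f|$ and $\|z\|_\F:=\sup_{f\in\F}|z(f)|$. The bracket $[f^-,f^+]$ consists of the functions lying everywhere between $f^-$ and $f^+$, and its width is $\|f^+-f^-\|_{Q,r}$. The least number of brackets of width at most $\e$ covering $\F$ is denoted by $N_{[]}(\e,\F,\nr{Q,r})$.

A generalized empirical measure has the form $\sum_i\beta_{i,n}\delta_{Y_{i,n}}$, where $\bb_n=(\beta_{i,n})_{i\ge1}$ is a random sequence and where, given $\bb_n$, the $Y_{i,n}$ are i.i.d.\ with a law $Q_n$ that may depend on $\bb_n$. The associated centered process is
\begin{equation}\label{Gn}
G_n(f):=\sum_{i\ge1}\beta_{i,n}\big(f(Y_{i,n})-Q_n(f)\big),\qquad f\in\F,
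\end{equation}
and the natural conditions for a Gaussian approximation are
\begin{equation}\label{weights}
\|\bb_n\|_2\to1\quad\text{and}\quad\|\bb_n\|_\infty\to0\quad\text{in probability.}
\end{equation}
Varron proved a Donsker theorem for $G_n$ under a uniform entropy condition in \cite{V14}. In \cite[Theorem 2]{V16} he obtained one under a condition on the bracketing integral
$$\int_0^\delta\sqrt{\log N_{[]}(\e,\F,\nr{Q_n,2})}\,d\e,$$
thereby extending Ossiander's theorem \cite{O87}. The weights in \cite{V16} are nonnegative and summable, and the $L^2(Q_n)$ distances are controlled by a fixed totally bounded semimetric. Unless $\F$ is uniformly bounded, it is also assumed that $\|\bb_n\|_1\|\bb_n\|_\infty^{p-1}$ is bounded in probability, for some $p\ge2$ such that $F^p$ is asymptotically uniformly integrable.

For deterministic weights, two other tools are available. The first is the central limit theorem of Andersen, Gin\'e, Ossiander and Zinn for triangular arrays \cite{AGOZ}; see also \cite[Theorems 2.11.9 and 2.11.11]{VW}. It needs no sign or balance condition, and it replaces entropy by majorizing measures and $L^2$ brackets by weak $L^2$ brackets. To our knowledge, theirs is the weakest bracketing condition known to cover all deterministic weights satisfying (\ref{weights}). An extension in that direction is raised as a question in \cite[\S3.2]{V16}. The second tool is the multiplier inequality \cite[\S2.9]{VW}. It applies to any Donsker class, but it requires a bound on $\sum_ii^{-1/2}a_i^*$, where $(a_i^*)$ is the decreasing rearrangement of the absolute weights. This excludes, for instance, the weights $(i\log n)^{-1/2}\ind_{\{i\le n\}}$. For i.i.d.\ multipliers the corresponding restriction cannot be relaxed \cite{LT86}.

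A finite bracketing integral does two things: it ensures that the Gaussian limit exists, and it ensures convergence to that limit. The first property, pregaussianity, is needed in any case. We therefore ask: \textit{how much bracketing entropy may a pregaussian class have, if the Donsker theorem is to hold for all weights satisfying (\ref{weights})?} Writing $H$ for a bound on the $L^r$ bracketing entropy, the answer is
$$
\begin{array}{ll}
\displaystyle\int_0^1\sqrt{H(\e)}\,d\e<\infty&\text{if }r=2,\\[3mm]
\displaystyle\int_0^1\e H(\e)\,d\e<\infty&\text{if }2<r<\infty,\\[3mm]
\displaystyle\int_0^1\frac{\e H(\e)}{\log\big(e+1/(\e\sqrt{H(\e)})\big)}\,d\e<\infty\qquad&\text{if }r=\infty.
\end{array}
$$
Theorem \ref{T1} gives sufficiency, for random weights and random laws, and in a form that also covers the local condition of \cite{AGOZ}. Theorem \ref{T2} gives necessity, whenever $\e H(\e)$ is nonincreasing. The main novelty lies in the last two lines, which reach classes satisfying neither the condition of \cite{AGOZ} nor the uniform entropy condition.

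The gain can be explained as follows. Let $y_k$ be $2^{k/2}$ times the width attainable with $2^{2^k}$ brackets. Step $k$ of a chaining argument has a Gaussian cost, which the majorizing measure theorem handles, and a bracketing cost $y_kv_k$, where $v_k$ depends only on the weights and on $r$. For $r=2$ one only knows that $v_k\le\|\ba\|_2$, so $(y_k)$ has to be summable. For $r>2$ one has $\sum_kv_k^2\le C\|\ba\|_2^2$, so square summability of $(y_k)$ is enough. The logarithm at $r=\infty$ comes from Poisson tails.

Several ideas are borrowed. Chaining with adaptive truncation comes from \cite{O87,AGOZ}. Truncation levels defined through the tails of local oscillations are in the spirit of \cite{AGZ} and of the bracketing theorem for infinitely divisible processes in \cite{T14}. Taking pregaussianity as a hypothesis and estimating only what is left goes back to Gin\'e and Zinn \cite{GZ84} and Talagrand \cite{T87}; see also \cite{MZ}.

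The framework is set up in \S\ref{framework}, and the theorems are stated in \S\ref{results}. Three applications are given in \S\ref{applications}. All proofs are in \S\ref{proofs}, except for a lemma on outer expectations, which is deferred to the Appendix.

\section{The mathematical framework}\label{framework}
\subsection{The probability space and the processes $G_n$}
For each $n$, let $\mu_n$ be a Borel probability measure on $\ell^2$, and let $\{P_{n,\ba},\ \ba\in\ell^2\}$ be a Markov kernel from $\ell^2$ to $\X$. We take $\bb_n$ and $(Y_{i,n})_{i\ge1}$ to be the coordinates on $\ell^2\times\X^{\mathbb N}$ under the law $\mu_n(d\ba)P_{n,\ba}^{\otimes\mathbb N}(d\mathbf y)$. Thus $Q_n=P_{n,\bb_n}$. The unconditional law of $Y_{1,n}$ is denoted by $P_n$.

The class $\F$ is countable and, almost surely, contained in $L^2(Q_n)$. The series (\ref{Gn}) then converges almost surely for each $f$; we set it to zero where it does not. For nonrandom $\ba$ and $Q$, and i.i.d.\ variables $Y_i$ with law $Q$, we write
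$$G_{\ba,Q}(f):=\sum_ia_i\big(f(Y_i)-Q(f)\big).$$

Our hypotheses involve maps of $\bb_n$ that need not be measurable, so we use the outer measure $\mu_n^*$. A nonnegative sequence $T_n(\bb_n)$ is \textit{bounded in probability} if $\limsup_n\mu_n^*(T_n>R)\to0$ as $R\to\infty$. A nonnegative array $T_{n,t}(\bb_n)$ is \textit{negligible as $t\to t_0$} if
$$\lim_{t\to t_0}\ \limsup_{n\to\infty}\ \mu_n^*(T_{n,t}>\e)=0\quad\text{for every }\e>0.$$

\subsection{The Gaussian processes}
Let $Z_Q$ be the isonormal process on $L^2(Q)$, and let $W_Q(f):=Z_Q(f)-Z_Q(1)Q(f)$ be the $Q$-Brownian bridge. Put
$$w(\G,Q):=\E\|Z_Q\|_\G,\qquad\F_{\delta,Q}:=\{f-g:\ f,g\in\F,\ \|f-g\|_{Q,2}\le\delta\}.$$
We call $\F$ \textit{$Q$-pregaussian} if $w(\F,Q)<\infty$ and $w(\F_{\delta,Q},Q)\to0$ as $\delta\to0$. When $\|Q\|_\F<\infty$, this is the usual requirement that $W_Q$ be tight in $\ell^\infty(\F)$.

Let $W_n$ be the second coordinate on $\ell^2\times\R^\F$, where the first coordinate $\ba$ has law $\mu_n$ and where, given $\ba$, the second one has the law of $W_{P_{n,\ba}}$. We set
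$$d_{BL}(G_n,W_n):=\sup_B\big|\E^*B(G_n)-\E^*B(W_n)\big|,$$
where $B$ ranges over the maps from $\R^\F$ to $[-1,1]$ with $|B(z)-B(z')|\le\|z-z'\|_\F$. If $Q_n\equiv P$ and $\F$ is $P$-pregaussian, then $d_{BL}(G_n,W_n)\to0$ expresses the weak convergence of $G_n$ to $W_P$.

Countability is no restriction compared with the pointwise measurable classes of \cite{V16}. There the weights are summable and $F\in L^2(Q_n)$. If $f$ is the pointwise limit of a sequence $(f_m)$ in the separant, then $G_n(f)=\lim_m G_n(f_m)$ by dominated convergence, outside a null set that does not depend on $f$. The same holds for the $L^2(Q_n)$-continuous version of the bridge. Both processes are thus obtained from their restrictions to the separant by the same isometry.

\subsection{The bracketing functionals}
For $y>0$ define
$$\Phi_2(y):=y,\qquad\Phi_r(y):=y^2\quad(2<r<\infty),\qquad\Phi_\infty(y):=\frac{y^2}{\log(e+1/y)},$$
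with $\Phi_r(0)=0$ and $\Phi_r(\infty)=\infty$. In each case $\Phi_r(y)/y$ is nondecreasing and $\Phi_r(y)/y^3$ is nonincreasing. Hence
\begin{equation}\label{Phi}
\lambda^3\Phi_r(y)\le\Phi_r(\lambda y)\le\lambda\Phi_r(y)\quad(0<\lambda\le1),\qquad\frac{\Phi_r(y)}{3}\le\int_0^y\Phi_r(x)\frac{dx}x\le\Phi_r(y).
\end{equation}
The integrals of the introduction are instances of
$$J_r(\delta,\F,Q):=\int_0^\delta\Phi_r\Big(\e\sqrt{\log N_{[]}(\e,\F,\nr{Q,r})}\Big)\frac{d\e}\e.$$
We also use a finer functional. For $A\subset\F$ let $\Delta_A:=\sup_{f,g\in A}|f-g|$. Let $[\Delta]_{Q,r}:=\sup_{t>0}t\,Q(\Delta>t)^{1/r}$ be the weak $L^r$ norm, with $[\Delta]_{Q,\infty}:=\|\Delta\|_{Q,\infty}$. Then
$$\Gamma_r(k,\F,Q):=\inf\ \sup_{f\in\F}\ \sum_{j\ge k}\Phi_r\big(2^{j/2}[\Delta_{C_j(f)}]_{Q,r}\big).$$
The infimum is over all sequences $(\mathcal C_j)_{j\ge k}$ of partitions of $\F$ with $\#\mathcal C_j\le2^{2^j}$, and $C_j(f)$ is the cell of $\mathcal C_j$ containing $f$. This functional does not increase when one passes to a subclass.

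\section{Results}\label{results}
\subsection{A Donsker theorem}
Large values of the summands will be controlled by the Lindeberg quantity
$$\Lambda(\eta,\ba,Q):=\sum_iQ\big(|a_i|F\ind_{\{|a_i|F>\eta\}}\big)+\sup_{f\in\F}\sum_iQ\big(a_i^2f^2\ind_{\{|a_if|>\eta\}}\big).$$

\begin{theo}\label{T1}
Let $r\in[2,\infty]$. Suppose that $\|\bb_n\|_2\to1$ in probability and that:
\begin{itemize}
\item[$(L)$] for every $\eta>0$, $\Lambda(\eta,\bb_n,Q_n)\to0$ in probability;
\item[$(G)$] $w(\F,Q_n)$ is bounded in probability, and $w(\F_{\delta,Q_n},Q_n)$ is negligible as $\delta\to0$;
\item[$(B_r)$] $\Gamma_r(k,\F,Q_n)$ is negligible as $k\to\infty$.
\end{itemize}
Then $d_{BL}(G_n,W_n)\to0$.

Condition $(B_r)$ holds if $J_r(\delta,\F,Q_n)$ is negligible as $\delta\to0$. Condition $(L)$ holds if the weights satisfy (\ref{weights}) and
\begin{equation}\label{UI}
\lim_{M\to\infty}\limsup_{n\to\infty}P_n\big(F^2\ind_{\{F>M\}}\big)=0.
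\end{equation}
\end{theo}

Under the $L^2$ entropy condition, $(G)$ is automatic.

\begin{coro}\label{C1}
If (\ref{weights}) and (\ref{UI}) hold, and if $J_2(\delta,\F,Q_n)$ is negligible as $\delta\to0$, then $d_{BL}(G_n,W_n)\to0$.
\end{coro}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item The hypotheses of \cite[Theorem 2]{V16} imply those of Corollary \ref{C1}. The corollary allows signed weights outside $\ell^1$, needs only second moments, and involves neither a balance condition nor a fixed semimetric.
\item Let $Q_n\equiv P$. Then $(G)$ just says that $\F$ is $P$-pregaussian. In that case $\F$ is totally bounded in $L^2(P)$, so $(L)$ follows from (\ref{weights}) and $t^2P(F>t)\to0$. The local condition of \cite{AGOZ} bounds $[\Delta_A]_{P,2}$ by the radius of $A$, for all balls $A$ of a semimetric dominated by that of a tight Gaussian process. It implies $(B_2)$ by the majorizing measure theorem.
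\item For $r>2$, pregaussianity has to be checked separately. This is a question about the $L^2$ geometry of $\F$ alone.
\end{enumerate}

\subsection{Optimality of the entropy conditions}
\begin{theo}\label{T2}
Let $r\in[2,\infty]$, and let $H:(0,1]\to(0,\infty)$ be such that $\e H(\e)$ is nonincreasing. The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\int_0^1\Phi_r\big(\e\sqrt{H(\e)}\big)\frac{d\e}\e<\infty$.
\item[(ii)] For every probability space $(\X,P)$, every countable $P$-pregaussian class with
$$\log N_{[]}(\e,\F,\nr{P,r})\le H(\e),\qquad0<\e\le1,$$
and all weights satisfying (\ref{weights}), the processes $G_n$ built with $Q_n\equiv P$ converge weakly to $W_P$.
\end{itemize}
When (i) fails, there is a counterexample to (ii) with deterministic, nonnegative, finitely supported weights, for which $\|G_n\|_\F\to\infty$ in probability. Its class $\F$ is uniformly bounded if $r>2$, and is not $P$-Donsker if $r=2$.
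\end{theo}

\noindent\textbf{Remarks}:
\begin{enumerate}
\item Suppose that $H(\e)=\e^{-2}(\log\frac1\e)^{-b}$ near zero. Then (ii) holds exactly for $b>2$ when $r=2$, and exactly for $b>1$ when $r>2$. For $H(\e)=\e^{-2}(\log\frac1\e)^{-1}(\log\log\frac1\e)^{-b}$, it holds exactly for $b>1$ when $2<r<\infty$, and exactly for $b>0$ when $r=\infty$.
\item The theorem characterizes admissible entropy bounds. It does not say that an individual class must have small brackets in order to satisfy the Donsker theorem.
\item The preprint \cite[Theorem 1.10]{N26} asserts that a separable empirical process converges as soon as $F\in L^2(P)$ and the $L^2(P)$ metric entropy is $o(\e^{-2})$. That assertion is incompatible with Theorem \ref{T2} for $r=2$ and $H(\e)=\e^{-2}/\log(e/\e)$, and we do not use it.
\end{enumerate}

\section{Applications}\label{applications}
\subsection{The ordinary empirical process}
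For equal weights the proof of Theorem \ref{T1} needs no integral at all. The next statement is in the spirit of the criteria for pregaussian classes in \cite{GZ84}.

\begin{coro}\label{C2}
Let $\F$ be countable and $P$-pregaussian. If $\e^2\log N_{[]}(\e,\F,\nr{P,r})\to0$ as $\e\to0$ for some $r>2$, then $\F$ is $P$-Donsker.
\end{coro}

In particular, for $r>2$ and $H(\e)=\e^{-2}/\log(e/\e)$ with $r<\infty$, or more generally whenever $r>2$ and $\e^2H(\e)\to0$, the counterexamples of Theorem \ref{T2} are bounded Donsker classes. The thresholds for $r>2$ are therefore an effect of unequal weights.

\subsection{Functions of nearly quadratic variation}
Let $\omega$ be concave and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal V_\omega$ be the set of functions $\varphi\circ V$, where $V:\R\to[0,1]$ is nondecreasing and $\varphi:[0,1]\to[-1,1]$ satisfies $|\varphi(x)-\varphi(x')|\le\omega(|x-x'|)$. The choice $\omega(t)=t^{1/p}$ corresponds to bounded $p$-variation.

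\begin{coro}\label{C3}
Suppose that $\int_0^1\omega(t)^2t^{-2}dt<\infty$, and let $\F\subset\mathcal V_\omega$ be countable. Then (\ref{weights}) and $(G)$ imply $d_{BL}(G_n,W_n)\to0$, whatever the laws $Q_n$.
\end{coro}

If $\omega(t)$ is of order $\sqrt t\,(\log\frac1t)^{-b}$, this applies for $b>1/2$. The same entropy estimate would give a finite classical bracketing integral only for $b>1$.

\subsection{A class outside the classical conditions}
\begin{prop}\label{P1}
There exist $P$ and a countable, uniformly bounded, $P$-pregaussian class $\F$ such that $J_r(1,\F,P)<\infty$ for all $r>2$, whereas $\Gamma_2(k,\F,P)=\infty$ for all $k$ and the uniform entropy integral of $\F$ diverges.
\end{prop}

By Theorem \ref{T1}, this class satisfies the Donsker theorem for all weights obeying (\ref{weights}). It satisfies the hypotheses of none of \cite{O87,AGOZ,V14,V16}.

\section{Proofs}\label{proofs}
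The letters $C,c$ denote positive constants depending at most on $r$. We use Talagrand's majorizing measure theorem \cite[Theorem 2.4.1]{T14} in the following form. Every finite $\G\subset L^2(Q)$ has nested partitions $(\mathcal B_k)_{k\ge0}$ with $\#\mathcal B_k\le2^{2^k}$ and
\begin{equation}\label{MM}
\sup_{g\in\G}\sum_{k\ge0}2^{k/2}\operatorname{diam}B_k(g)\le Cw(\G,Q),
\end{equation}
diameters being taken in $L^2(Q)$. We also use Bernstein's inequality. If the $\xi_i$ are independent, with $|\xi_i|\le b$ and $\sum_i\E\xi_i^2\le\sigma^2$, then
\begin{equation}\label{Bern}
\mathbb P\Big(\Big|\sum_i(\xi_i-\E\xi_i)\Big|>\sigma\sqrt{2x}+bx\Big)\le2e^{-x},\qquad x>0.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
\subsubsection{Three preliminary lemmas}
\begin{lem}\label{L1}
(a) If $N_{[]}(\delta,\F,\nr{Q,r})\le2^{2^k}$, then $\Gamma_r(k,\F,Q)\le CJ_r(\delta,\F,Q)$.

(b) We have $\Gamma_r(k+1,\F-\F,Q)\le C\Gamma_r(k,\F,Q)$.
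\end{lem}
\textbf{Proof}: (a) Write $N(\e)$ for the bracketing number, and let $\theta_j:=\inf\{\e>0:N(\e)\le2^{2^j}\}$. Then $\theta_j\le\delta$ for $j\ge k$. Taking partitions into brackets of width arbitrarily close to $\theta_j$, and using (\ref{Phi}), we get
$$\Gamma_r(k,\F,Q)\le\sum_{j\ge k}\Phi_r(2^{j/2}\theta_j)\le3\int_0^\delta\sum_{j:\,\theta_j>\e}\Phi_r(2^{j/2}\e)\frac{d\e}\e.$$
If $\theta_j>\e$, then $2^j\le2\log N(\e)$. By (\ref{Phi}) the inner sum is dominated by a geometric series, and is at most $C\Phi_r(\e\sqrt{\log N(\e)})$.

(b) Fix one representation $f-g$ for each element of $\F-\F$, and classify it at level $j+1$ by the pair $(C_j(f),C_j(g))$. This gives at most $2^{2^{j+1}}$ cells, with oscillation at most $\Delta_{C_j(f)}+\Delta_{C_j(g)}$. Conclude with $[\Delta+\Delta']_{Q,r}\le2[\Delta]_{Q,r}+2[\Delta']_{Q,r}$ and (\ref{Phi}). $\Box$

\medskip
In the next two lemmas, $\ba\ne0$ is finitely supported, $\|\ba\|_2\le1$ and $|a_1|\ge|a_2|\ge\cdots$. For $r<\infty$, integers $k\ge0$ and real $s>0$, put
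$$v_k:=2^{k/2}\Big(2^{-k}\sum_{i>2^k}|a_i|^r\Big)^{1/r},\qquad\alpha(s):=\frac1{\sqrt s}\int_0^s|a_{\lceil t\rceil}|\,dt.$$
Note that
\begin{equation}\label{alpha}
\sum_{i\le s}|a_i|\le\sqrt s\,\alpha(s),\qquad\sup_{i>s}|a_i|\le\alpha(s)/\sqrt s.
\end{equation}

\begin{lem}\label{L2}
(a) If $r=2$, then $v_k\le1$. If $2<r<\infty$, then $\sum_kv_k^2\le C$.

(b) If $s_{k+1}\ge\sqrt2\,s_k>0$ for all $k$, then $\sum_k\alpha(s_k)^2\le C$.
\end{lem}
\textbf{Proof}: (a) The first claim is clear. For the second, $\sum_{i>2^k}|a_i|^r\le\sum_{j\ge k}2^j|a_{2^j}|^r$, and $x\mapsto x^{2/r}$ is subadditive. Since $1-2/r>0$,
$$\sum_kv_k^2\le\sum_j2^{2j/r}a_{2^j}^2\sum_{k\le j}2^{k(1-2/r)}\le C\sum_j2^ja_{2^j}^2\le2C.$$
(b) The function $\alpha(s)^2/s$ is nonincreasing, and its integral over $(0,\infty)$ is at most $4$ by Hardy's inequality. Its integral over $(s_k/\sqrt2,s_k]$ is at least $(1-2^{-1/2})\alpha(s_k)^2$, and these intervals are disjoint. $\Box$

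\medskip
The following deviation bound is responsible for the logarithm in $\Phi_\infty$.

\begin{lem}\label{L3}
Let $m\ge1$, $y>0$, $\gamma\ge0$ and $L:=\log(e+1/y)$. Suppose that $\|g\|_{Q,\infty}\le y/\sqrt m$ and $\|g\|_{Q,2}\le\gamma/\sqrt m$. For every $u\ge1$, with probability at least $1-4e^{-um}$,
$$|G_{\ba,Q}(g)|\le Cu\Big\{\gamma+\big(\sqrt\gamma+\sqrt{\Phi_\infty(y)}\big)\big(\alpha(m/L)+\alpha(m)+\alpha(mL)\big)\Big\}.$$
\end{lem}
\textbf{Proof}: Recall that $\sqrt{\Phi_\infty(y)}=y/\sqrt L$. For any $s>0$, (\ref{alpha}) shows that the terms $i\le s$ contribute at most
\begin{equation}\label{head}
2y\sqrt{s/m}\,\alpha(s)
\end{equation}
in absolute value. By (\ref{alpha}) and (\ref{Bern}), outside an event of probability $2e^{-um}$, the terms $i>s$ contribute at most
\begin{equation}\label{tail}
\sqrt{2u}\,\gamma+uy\sqrt{m/s}\,\alpha(s).
\end{equation}
If $y\le\sqrt\gamma$, or if $y\ge1$ (so that $L\le2$), the choice $s=m$ proves the lemma.

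Assume now that $\gamma<y^2<1$. Use (\ref{head}) with $s=m/L$ and (\ref{tail}) with $s=mL$. There remain the indices $m/L<i\le mL$. Put $\lambda:=m\sqrt L/(y\,\alpha(m/L))$ and $\xi_i:=\pm\lambda a_ig(Y_i)$, with the same sign for all $i$. By (\ref{alpha}), for these indices,
$$|\xi_i|\le L\sqrt m\,|g(Y_i)|/y\le L,\qquad\E\xi_i^2\le L^2\gamma^2/y^2\le L^2y^2.$$
Since $(e^x-1-x)/x^2$ is increasing,
$$\log\E e^{\xi_i-\E\xi_i}\le\E(e^{\xi_i}-1-\xi_i)\le e^LL^{-2}\E\xi_i^2\le e^Ly^2.$$
The sum of these bounds is at most $mLe^Ly^2\le m(e^Ly)^2=m(ey+1)^2\le14m$. By Markov's inequality, outside an event of probability $2e^{-um}$, the remaining terms contribute at most $(14+u)m/\lambda=(14+u)\,\alpha(m/L)\,y/\sqrt L$. $\Box$

\subsubsection{A maximal inequality}
\begin{lem}\label{L4}
Let $\|\ba\|_2\le1$. Let $\G$ be a countable class with a measurable envelope $\bar F$ and with $\sup_{g\in\G}\|g\|_{Q,2}\le\sigma$. Fix an integer $k_0\ge0$ and $\eta>0$, and write $w:=w(\G,Q)$ and $\Gamma:=\Gamma_r(k_0,\G,Q)$. Then
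\begin{equation}\label{max}
\E\|G_{\ba,Q}\|_\G\le C\Big\{2^{k_0/2}\sigma+2^{k_0}\eta+\sum_iQ\big(|a_i|\bar F\ind_{\{|a_i|\bar F>\eta\}}\big)+w+R_r\Big\},
\end{equation}
where $R_2:=\Gamma$, $R_r:=\sqrt\Gamma$ for $2<r<\infty$, and $R_\infty:=\sqrt\Gamma+\sqrt w$.
\end{lem}
\textbf{Proof}: We may assume that the right side is finite. By monotone convergence we may take $\G$ finite. By $L^2$ convergence of the series we may then take $\ba$ finitely supported, and after reordering $|a_1|\ge|a_2|\ge\cdots$, with $a_1\neq0$.

\textit{Step 1: the partitions.} Choose partitions $(\mathcal C_k)_{k\ge k_0}$ for which the supremum defining $\Gamma$ is at most a given $\Gamma'>\Gamma$. We shall let $\Gamma'\downarrow\Gamma$ at the end. As $\G$ is finite, we may assume that $\mathcal C_K$ consists of singletons for some $K>k_0$. Let $\mathcal A_k$ be the common refinement of $\mathcal C_{k_0},\dots,\mathcal C_k$ and of the partition $\mathcal B_k$ from (\ref{MM}). The $\mathcal A_k$ are nested and $\#\mathcal A_k\le8^{2^k}$. Pick one function in each cell, and let $\pi_kg$ be the one picked in $A_k(g)$. Put
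$$\Delta_kg:=\Delta_{A_k(g)},\qquad y_k(g):=2^{k/2}[\Delta_kg]_{Q,r},\qquad\gamma_k(g):=2^{k/2}\operatorname{diam}A_k(g).$$
In the rest of the proof, sums over $k$ run from $k_0$ to $K-1$. For every $g$,
\begin{equation}\label{sums}
\sum_k\gamma_k(g)\le Cw,\qquad\sum_k\Phi_r(y_k(g))\le\Gamma'.
\end{equation}
Fix $u\ge5$. At level $k$ we shall impose at most $3\cdot64^{2^k}$ inequalities, each failing with probability at most $4e^{-u2^k}$. They all hold outside an event of probability at most
\begin{equation}\label{union}
12\sum_{j\ge0}(64e^{-u})^{2^j}\le Ce^{-u}.
\end{equation}

\textit{Step 2: the start of the chain.} Let $\nu$ be the product of $Q$ and of the counting measure on the support of $\ba$. For a function $\phi(i,x)$ write $X(\phi):=\sum_i\phi(i,Y_i)-\nu(\phi)$. With $\tilde g(i,x):=a_ig(x)$, we have $G_{\ba,Q}(g)=X(\tilde g)$ and $\|\tilde g\|_{L^2(\nu)}\le\|g\|_{Q,2}$. Let $E:=\{(i,x):|a_i|\bar F(x)\le\eta\}$. Then
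\begin{equation}\label{outside}
\E\sup_g|X(\tilde g\ind_{E^c})|\le2\sum_iQ\big(|a_i|\bar F\ind_{\{|a_i|\bar F>\eta\}}\big).
\end{equation}
Using (\ref{Bern}), we impose for each cell of $\mathcal A_{k_0}$ that
\begin{equation}\label{start}
|X(\widetilde{\pi_{k_0}g}\,\ind_E)|\le u\big(2^{k_0/2}\sigma+2^{k_0}\eta\big).
\end{equation}

\textit{Step 3: the case $r<\infty$.} Define
$$t_k(g):=2^{-k}y_k(g)v_k,\qquad D_k(g):=\{(i,x):|a_i|\Delta_kg(x)>t_k(g)\}.$$
The indices $i\le2^k$ contribute at most $2^k$ to $\nu(D_k(g))$. The others contribute nothing if $t_k(g)=0$, and otherwise at most $[\Delta_kg]_{Q,r}^r\,t_k(g)^{-r}\sum_{i>2^k}|a_i|^r=2^k$. Hence
\begin{equation}\label{Dk}
\nu(D_k(g))\le2^{k+1}.
\end{equation}
Put $t_{k_0-1}(g):=2\eta$, $E_{k_0-1}(g):=E$ and $E_k(g):=E_{k-1}(g)\setminus D_k(g)$. The objects with index $k$ depend on $g$ only through $A_k(g)$. Since $\pi_Kg=g$, telescoping the functions $(\tilde g-\widetilde{\pi_kg})\ind_{E_{k-1}(g)}$ gives
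$$\tilde g\ind_E=\widetilde{\pi_{k_0}g}\,\ind_E+\sum_k\phi_{k,g}+\sum_k\psi_{k,g},$$
where
$$\phi_{k,g}:=(\widetilde{\pi_{k+1}g}-\widetilde{\pi_kg})\ind_{E_k(g)},\qquad\psi_{k,g}:=(\tilde g-\widetilde{\pi_kg})\ind_{E_{k-1}(g)\cap D_k(g)}.$$
The function $\phi_{k,g}$ is determined by $A_{k+1}(g)$, is bounded by $t_k(g)$, and has $L^2(\nu)$ norm at most $2^{-k/2}\gamma_k(g)$. By (\ref{Bern}) and (\ref{Dk}) we may therefore impose, for all $g$,
$$|X(\phi_{k,g})|\le u\big(\gamma_k(g)+2^kt_k(g)\big),\qquad|X(\ind_{D_k(g)})|\le3u2^k.$$
Next, $|\psi_{k,g}|\le t_{k-1}(g)\ind_{D_k(g)}$. For $k>k_0$ this holds because $g$ and $\pi_kg$ belong to $A_{k-1}(g)$, and for $k=k_0$ it follows from the definition of $E$. Consequently
$$|X(\psi_{k,g})|\le t_{k-1}(g)\big(X(\ind_{D_k(g)})+2\nu(D_k(g))\big)\le7u2^kt_{k-1}(g).$$
Add these bounds to (\ref{start}), integrate in $u$ using (\ref{union}), and add (\ref{outside}). This proves (\ref{max}) with $R_r$ replaced by
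\begin{equation}\label{pairing}
\sup_{g\in\G}\sum_ky_k(g)v_k.
\end{equation}
By (\ref{sums}) and Lemma \ref{L2}(a), this is at most $\Gamma'$ if $r=2$. If $r>2$, the Cauchy--Schwarz inequality bounds it by $C\sqrt{\Gamma'}$.

\textit{Step 4: the case $r=\infty$.} Write $g=\pi_{k_0}g+\sum_k(\pi_{k+1}g-\pi_kg)$. The first term is handled by (\ref{outside}) and (\ref{start}). If $y_{k_0}(g)=0$, the other terms vanish $Q$-almost surely. Otherwise put
$$\bar y_k:=\max_{k_0\le j\le k}2^{-(k-j)/2}y_j(g)>0,\qquad L_k:=\log(e+1/\bar y_k).$$
These numbers depend only on $A_k(g)$. By (\ref{Phi}) and (\ref{sums}), $\sum_k\Phi_\infty(\bar y_k)\le C\Gamma'$.

Since the cells are nested, $y_{k+1}(g)\le\sqrt2\,y_k(g)$, and so $2^{-1/2}\le\bar y_{k+1}/\bar y_k\le2^{1/2}$. It follows that $|L_{k+1}-L_k|\le\log\sqrt2$. As $L_k\ge1$, this gives $2^{-1/2}\le L_{k+1}/L_k\le2^{1/2}$. Lemma \ref{L2}(b) thus applies to each of the sequences $2^k/L_k$, $2^k$ and $2^kL_k$. Hence the numbers
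$$\alpha_k:=\alpha(2^k/L_k)+\alpha(2^k)+\alpha(2^kL_k)$$
satisfy $\sum_k\alpha_k^2\le C$. For each cell of $\mathcal A_{k+1}$, impose the bound of Lemma \ref{L3} on $\pi_{k+1}g-\pi_kg$, with $m=2^k$, $y=\bar y_k$ and $\gamma=\gamma_k(g)$. Then, for all $g$,
\begin{align*}
\sum_k|G_{\ba,Q}(\pi_{k+1}g-\pi_kg)|&\le Cu\sum_k\Big\{\gamma_k(g)+\big(\sqrt{\gamma_k(g)}+\sqrt{\Phi_\infty(\bar y_k)}\big)\alpha_k\Big\}\\
&\le Cu\big(w+\sqrt w+\sqrt{\Gamma'}\big).
\end{align*}
Integrating in $u$ completes the proof. $\Box$

\subsubsection{Gaussian approximation}\label{approx}
Fix $\e\in(0,1)$. Use $(B_r)$ to choose $k$, then $(G)$ to choose $\delta\le2^{-k/2}\e$ and $R<\infty$, and finally $(L)$ to choose $\tau_n\to0$ slowly enough. In this way, for all large $n$, there is a Borel set $\mathbb S_n\subset\ell^2$ with $\mu_n(\mathbb S_n)\ge1-\e$ on which, writing $Q=P_{n,\ba}$,
\begin{gather*}
\Gamma_r(k,\F,Q)\le\e,\qquad w(\F_{\delta,Q},Q)\le\e,\qquad w(\F,Q)\le R,\\
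\big|\|\ba\|_2-1\big|\le\tau_n,\qquad\Lambda(\tau_n,\ba,Q)\le\tau_n.
\end{gather*}
Apply Lemma \ref{L4} to the weights $\ba/2$ and the class $\F_{\delta,Q}$, with $\bar F=2F$, $\sigma=\delta$, $k_0=k+1$ and $\eta=2^{-k}\e$. In view of Lemma \ref{L1}(b), for large $n$ and all $\ba\in\mathbb S_n$,
\begin{equation}\label{equi}
\E\|G_{\ba,Q}\|_{\F_{\delta,Q}}\le C\sqrt\e.
\end{equation}
We also have $\E\|W_Q\|_{\F_{\delta,Q}}\le\e+\delta\le2\e$.

We now construct a net that depends measurably on $\ba\in\mathbb S_n$. Run through a fixed enumeration of $\F$, and retain a function when its $L^2(Q)$ distance to each previously retained one exceeds $\delta$. By Sudakov's minoration, at most $N:=\lceil\exp(CR^2/\delta^2)\rceil$ functions are retained. List them as $f_1^\ba,\dots,f_N^\ba$, repeating the last one if necessary. For $f\in\F$, let $j_\ba(f)$ be the least $j$ with $\|f-f_j^\ba\|_{Q,2}\le\delta$. When the weights equal $\ba\in\mathbb S_n$, put
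$$U_n:=(G_n(f_j^\ba))_{j\le N},\qquad V_n:=(W_n(f_j^\ba))_{j\le N},$$
and set $U_n=V_n=0$ otherwise. These are measurable vectors of $\R^N$, which we equip with the maximum norm.

Let $\zeta_n$ be the supremum over $\ba\in\mathbb S_n$ of the bounded Lipschitz distance between their conditional laws given $\ba$. We claim that $\zeta_n\to0$. Take any sequence $\ba_n\in\mathbb S_n$. The conditional covariance matrices of $V_n$ are bounded, because $w(\F,Q)\le R$. Any subsequence thus has a further subsequence along which they converge. Those of $U_n$ have the same limit, since $\|\ba_n\|_2\to1$. Moreover, for $\ba=\ba_n$ the independent vectors $\xi_i:=a_i(f_j^\ba(Y_i))_{j\le N}$ satisfy
$$\sum_i\E\big(|\xi_i|^2\ind_{\{|\xi_i|>\tau_n\}}\big)\le N\tau_n.$$
After discarding a tail of the series with vanishing variance, the Lindeberg--Feller theorem shows that both conditional laws have the same Gaussian limit along that subsequence. This proves the claim.

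Let $B$ be a test function in the definition of $d_{BL}$. For $x\in\R^N$ put $b_\ba(x):=B\big((x_{j_\ba(f)})_{f\in\F}\big)$ if $\ba\in\mathbb S_n$, and $b_\ba:=0$ otherwise. Each $b_\ba$ is $1$-Lipschitz and bounded by $1$. Write $\bb_n$ for the first coordinate on both probability spaces. The suprema of $|G_n|$ and $|W_n|$ over $\F_{\delta,Q_n}$ are measurable, since $\F$ is countable. So (\ref{equi}) and its Gaussian counterpart give
$$\big|\E^*B(G_n)-\E^*b_{\bb_n}(U_n)\big|+\big|\E^*B(W_n)-\E^*b_{\bb_n}(V_n)\big|\le C\sqrt\e.$$
By Lemma \ref{LA} in the Appendix, $(b_\ba)$ can be replaced in both outer expectations by one and the same jointly measurable family. Conditioning on $\bb_n$ then gives $|\E^*b_{\bb_n}(U_n)-\E^*b_{\bb_n}(V_n)|\le\zeta_n$. Hence $\limsup_nd_{BL}(G_n,W_n)\le C\sqrt\e$, and $\e$ was arbitrary.

It remains to justify the two sufficient conditions. We have
\begin{equation}\label{NJ}
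J_r(\delta,\F,Q)\ge(\log2)\,\Phi_r\Big(\frac\delta2\sqrt{\log N_{[]}(\delta,\F,\nr{Q,r})}\Big).
\end{equation}
Thus $J_r(\delta,\F,Q)\le1$ forces $N_{[]}(\delta,\F,\nr{Q,r})\le2^{2^k}$ for some $k$ depending only on $\delta$ and $r$. By Lemma \ref{L1}(a), negligibility of $J_r$ implies $(B_r)$. Finally, if $\|\ba\|_\infty\le\eta/M$, then
$$\Lambda(\eta,\ba,Q)\le(1+\eta^{-1})\|\ba\|_2^2\,Q\big(F^2\ind_{\{F>M\}}\big).$$
Since $\E Q_n(F^2\ind_{\{F>M\}})=P_n(F^2\ind_{\{F>M\}})$, Markov's inequality shows that (\ref{weights}) and (\ref{UI}) imply $(L)$. $\Box$

\subsection{Proof of Corollary \ref{C1}}
Only $(G)$ has to be checked. Dudley's entropy bound gives $w(\F_{\delta,Q},Q)\le CJ_2(\delta,\F,Q)$. Choosing one function of $\F$ in each bracket, we also get
$$w(\F,Q)\le w(\F_{\delta,Q},Q)+N_{[]}(\delta,\F,\nr{Q,2})\,\|F\|_{Q,2}.$$
By (\ref{UI}), $\|F\|_{Q_n,2}$ is bounded in probability. Together with (\ref{NJ}), this yields $(G)$. $\Box$

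\subsection{Proof of Theorem \ref{T2}}
Under the assumptions of (ii), $\F\subset L^2(P)$ is covered by finitely many brackets of finite width, so $F\in L^2(P)$. Theorem \ref{T1} then shows that (i) implies (ii). For the converse we use the classical device of small sets that capture many sample points, superposed at all scales.

\subsubsection{The building blocks}
Write $[N]:=\{1,\dots,N\}$. Given integers $1\le s\le N$ and $m\ge2$, let $Q$ be uniform on the grid $[N]\times[2^m]$, whose first coordinate we call the row. Let $\mathcal S=\mathcal S(s,N,m)$ consist of the $2^{sm}$ functions
$$\sqrt{N/s}\ \ind_{\{(j,\kappa(j)):\,j\le s\}},\qquad\kappa:[s]\to[2^m].$$
Each $g\in\mathcal S$ has $Q(g)=2^{-m}\sqrt{s/N}$ and $Q(g^2)=2^{-m}$.

\begin{lem}\label{L5}
(a) We have $w(\mathcal S,Q)\le2\sqrt{sm2^{-m}}$.

(b) Suppose that $r=2$ or $N=s$. For every integer $l\ge0$, the class $\mathcal S\cup\{0\}$ is covered by at most $2^{ls}$ brackets of $L^r(Q)$ width at most $2^{-l/r}$.

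(c) If $\ba$ is nonnegative and finitely supported, then
$$\E\max_{g\in\mathcal S}G_{\ba,Q}(g)\ge\frac19\sqrt{\frac sN}\sum_{i\le N}a_i.$$
\end{lem}
\textbf{Proof}: (a) This is the usual bound for the maximum of finitely many Gaussian variables.

(b) If $l\le m$, split each row into $2^l$ equal parts. Choose one part in each of the first $s$ rows, and call $U$ their union. The brackets $[0,\sqrt{N/s}\,\ind_U]$ have the required properties. If $l>m$, use $2^{ms}+1\le2^{ls}$ brackets of width zero.

(c) Choose $\kappa$ as a function of $Y_1,\dots,Y_N$ so that, in each visited row $j\le s$, its graph contains the first of these points to fall in that row. Let $\hat g$ be the resulting function. For $i\le N$,
$$\E\hat g(Y_i)\ge\sqrt{N/s}\,(s/N)(1-1/N)^{i-1}\ge e^{-1}\sqrt{s/N}.$$
The terms $i>N$ of $G_{\ba,Q}(\hat g)$ have mean zero. The claim follows from $e^{-1}-2^{-m}\ge1/9$. $\Box$

\medskip
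Now take blocks $\mathcal S_k=\mathcal S(s_k,N_k,m_k)$, $k\ge0$, and numbers $h_k\ge0$ with $\sum_kh_k<\infty$. Let $P$ be the product of the uniform laws, the functions of $\mathcal S_k$ acting on coordinate $k$. Define
\begin{equation}\label{class}
\F:=\Big\{\text{finite sums }\sum_kh_kg_k:\ g_k\in\mathcal S_k\cup\{0\}\Big\},\qquad u_k:=h_k\sqrt{s_k}.
\end{equation}
This class is countable and $\|F\|_{P,2}\le\sum_kh_k$. We delete the null set $\{F=\infty\}$ from the product space. If $N_k=s_k$ for all $k$, then $\F$ is uniformly bounded.

\begin{lem}\label{L6}
(a) If $\sum_ku_k\sqrt{m_k2^{-m_k}}<\infty$, then $\F$ is $P$-pregaussian.

(b) For a finite set $I$ of indices let $\mathbf x_I:=\sum_{k\in I}u_kN_k^{-1/2}\ind_{[N_k]}\in\ell^2$. Suppose that $\|\mathbf x_{I_n}\|_2\to\infty$ and $\min_{k\in I_n}N_k\to\infty$. Then the weights $\bb_n:=\mathbf x_{I_n}/\|\mathbf x_{I_n}\|_2$ satisfy (\ref{weights}), and $\|G_n\|_\F\to\infty$ in probability.
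\end{lem}
\textbf{Proof}: (a) Lemma \ref{L5}(a) gives $w(\F,P)<\infty$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the functions of the coordinates $0,\dots,K$. This space has finite dimension $d_K$, so $w(\Pi\F_{\delta,P},P)\le\delta\sqrt{d_K}$. The complementary projection annihilates the blocks $k\le K$, and it does not increase $w$, by Jensen's inequality. Therefore
$$w(\F_{\delta,P},P)\le\delta\sqrt{d_K}+4\sum_{k>K}u_k\sqrt{m_k2^{-m_k}}.$$
Let $\delta\to0$ and then $K\to\infty$.

(b) The unit vector $\bb_n$ is nonincreasing, and its first $\min_{I_n}N_k$ entries are equal. This gives (\ref{weights}). Let $\xi_n$ be the maximum of $G_n(\sum_{k\in I_n}h_kg_k)$ over all $g_k\in\mathcal S_k$. By Lemma \ref{L5}(c),
$$\E\xi_n\ge\tfrac19\langle\bb_n,\mathbf x_{I_n}\rangle=\tfrac19\|\mathbf x_{I_n}\|_2\to\infty.$$
Replacing $Y_{i,n}$ by an independent copy $Y'$ changes $\xi_n$ by at most $\beta_{i,n}\max\{F(Y_{i,n}),F(Y')\}$. The Efron--Stein inequality then gives $\operatorname{Var}\xi_n\le P(F^2)$. Hence $\|G_n\|_\F\ge\xi_n\to\infty$ in probability. $\Box$

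\medskip
The vectors $N_k^{-1/2}\ind_{[N_k]}$ are nonnegative and have norm one. So
\begin{equation}\label{xI}
\|\mathbf x_I\|_2^2\ge\sum_{k\in I}u_k^2,\qquad\text{and}\qquad\|\mathbf x_I\|_2=\sum_{k\in I}u_k\ \text{ if $N_k$ is constant on $I$.}
\end{equation}

\subsubsection{Choice of the parameters}
Assume that (i) fails. For $k\ge0$ let $\theta_k:=\sup\{\e\in(0,1]:H(\e)\ge2^k\}$. The assumption on $H$ shows that $\theta_k>0$, $\theta_k\downarrow0$ and $\theta_{k+1}\ge\theta_k/2$. Put $z'_k:=2^{k/2}(\theta_k-\theta_{k+1})$ and $z_k:=\min\{1,z'_k\}$. We claim that
\begin{equation}\label{div}
\sum_k\Phi_r(z_k)=\infty.
\end{equation}
Otherwise $z_k=z'_k$ for large $k$, so that $\sum_k\Phi_r(z'_k)<\infty$. Now
$$2^{k/2}\theta_k=\sum_{j\ge k}2^{-(j-k)/2}z'_j\le C\sup_{j\ge k}2^{-(j-k)/4}z'_j.$$
By (\ref{Phi}), $\Phi_r(2^{k/2}\theta_k)\le C\sum_{j\ge k}2^{-(j-k)/4}\Phi_r(z'_j)$, which is summable in $k$. But $2^k\le H(\e)<2^{k+1}$ implies $\e\le\theta_k$, so the integral in (i) is at most
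$$\Phi_r(1)+\sum_k\int_0^{\theta_k}\Phi_r(2^{(k+1)/2}\e)\frac{d\e}\e\le\Phi_r(1)+C\sum_k\Phi_r(2^{k/2}\theta_k)<\infty.$$
This contradiction proves (\ref{div}).

\textit{The case $r<\infty$.} Take $h_k:=2^{-k/2}z_k$, $s_k:=2^k$ and $m_k:=k+2$. Then $u_k=z_k\le1$, and Lemma \ref{L6}(a) applies. If $r>2$, take $N_k:=2^k$. By (\ref{div}) there are finite sets $I_n\subset[n,\infty)$ with $\sum_{I_n}u_k^2\ge n^2$. If $r=2$, use (\ref{div}) to split the indices into consecutive finite intervals $I_n$ with $\sum_{I_n}u_k\ge n$, and take $N_k:=2^{\max I_n}$ for $k\in I_n$. In both cases (\ref{xI}) shows that Lemma \ref{L6}(b) applies. For $r=2$ the resulting $G_n$ form a subsequence of the ordinary empirical processes, so $\F$ is not $P$-Donsker.

\textit{The case $r=\infty$.} Put $\Sigma_k:=2+\sum_{j\le k}\Phi_\infty(z_j)\le k+3$. By (\ref{div}) and the Abel--Dini theorem,
\begin{equation}\label{AD}
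\sum_k\frac{\Phi_\infty(z_k)}{\Sigma_k}=\infty,\qquad\sum_k\frac{\Phi_\infty(z_k)}{\Sigma_k^2}<\infty.
\end{equation}
For $k\ge1$ with $z_k\ge1/k$, let $m_k:=\lceil4\log_2(2\Sigma_k/z_k)\rceil$, which is $O(\log k)$. Call such a $k$ active if moreover $m_k\le2^k$. The inactive indices contribute a finite amount to $\sum_k\Phi_\infty(z_k)$. We omit their blocks and set $h_k:=0$ for them. For active $k$ take
$$h_k:=2^{-k/2}z_k,\qquad s_k=N_k:=\lfloor2^k/m_k\rfloor.$$
Then $N_k\to\infty$ and $z_k^2/(2m_k)\le u_k^2\le z_k^2/m_k$. Since $\Phi_\infty(z)\ge z^3/2$ on $[0,1]$,
$$u_k\sqrt{m_k2^{-m_k}}\le z_k2^{-m_k/2}\le\frac{z_k^3}{4\Sigma_k^2}\le\frac{\Phi_\infty(z_k)}{\Sigma_k^2},$$
so Lemma \ref{L6}(a) applies. On the other hand $m_k\le C\Sigma_k\log(e+1/z_k)$, whence $u_k^2\ge c\,\Phi_\infty(z_k)/\Sigma_k$. By (\ref{AD}) there are finite sets $I_n\subset[n,\infty)$ of active indices with $\sum_{I_n}u_k^2\ge n^2$. So Lemma \ref{L6}(b) applies as well.

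\subsubsection{The entropy bound}
In all cases $h_j\le\theta_j-\theta_{j+1}$. Fix $k\ge0$. By Lemma \ref{L5}(b) with $l=0$, the sums over the blocks $j>k$ lie in a single bracket of width at most $\theta_{k+1}$.

If $r<\infty$, cover each block $j\le k$ by Lemma \ref{L5}(b) with $l=\lceil2r\rceil(k-j)$. The logarithm of the number of combinations is at most $C\sum_{j\le k}(k-j)2^j\le C2^k$. Since $h_j\le\theta_j\le2^{k-j}\theta_k$, their total width is at most $\sum_{j\le k}h_j4^{-(k-j)}\le2\theta_k$. If $r=\infty$, simply list the sums over the blocks $j\le k$. There are at most $\prod_{j\le k}(2^{2^j}+1)$ of them, because $s_jm_j\le2^j$.

In both cases there is an integer $d\ge0$, depending only on $r$, such that
$$\log N_{[]}(3\theta_k,\F,\nr{P,r})\le2^{k+d},\qquad k\ge0.$$
Let $\F':=(2^{-d-1}/3)\F$. If $\e\ge\theta_d$, one bracket of width at most $\e$ covers $\F'$, because $\|F\|_{P,r}\le\theta_0\le2^d\theta_d$. Otherwise $\theta_{k+d+1}\le\e<\theta_{k+d}$ for some $k\ge0$. Then $\e\ge2^{-d-1}\theta_k$, and
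$$\log N_{[]}(\e,\F',\nr{P,r})\le2^{k+d}\le H(\e).$$
The conclusions of Lemma \ref{L6} are unaffected by scaling, so $\F'$ is the required counterexample. $\Box$

\subsection{Proof of Corollary \ref{C2}}
We may assume $r<\infty$. As before $F\in L^2(P)$, so $(L)$ and $(G)$ hold. For $a_i=n^{-1/2}\ind_{\{i\le n\}}$ we have $v_k\le(2^k/n)^{1/2-1/r}\ind_{\{2^k<n\}}$, whence $\sum_kv_k\le C$.

The entropy hypothesis gives partitions $\mathcal C_k$ of $\F-\F$ with $\#\mathcal C_k\le2^{2^k}$ and
$$y_k^*:=2^{k/2}\max_{A\in\mathcal C_k}\|\Delta_A\|_{P,r}\to0.$$
Steps 1 to 3 of the proof of Lemma \ref{L4}, up to (\ref{pairing}), are valid for any choice of the $\mathcal C_k$. So (\ref{max}) holds for subclasses of $\F-\F$ with $R_r$ replaced by $\sup_{k\ge k_0}y_k^*$, uniformly in $n$. This yields (\ref{equi}), which is the only place where $(B_r)$ was used in \S\ref{approx}. $\Box$

\subsection{Proof of Corollary \ref{C3}}
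Since $F\le1$, (\ref{UI}) holds, and it suffices to check $(B_3)$. Fix $Q$ and $t\in(0,1]$. By \cite[Theorem 2.7.5]{VW}, the nondecreasing maps from $\R$ to $[0,1]$ are covered by at most $e^{C/t}$ brackets $[V^-,V^+]$ of $L^3(Q)$ width at most $t$, with $C$ independent of $Q$. We may take $0\le V^-\le V^+\le1$.

Classify the functions $\varphi$ by their values on a grid of mesh $t$, rounded down to multiples of $\omega(t)$. Consecutive rounded values differ by at most $\omega(t)$, and $\omega(t)\ge t$. This gives at most $e^{C/t}$ groups, each of uniform diameter at most $4\omega(t)$.

By concavity, $\omega(x)\le\omega(t)(1+x/t)$. Combining the two classifications, we obtain a partition of $\F$ into at most $e^{C/t}$ cells $A$ with
$$\Delta_A\le4\omega(t)+\omega(V^+-V^-)\le\omega(t)\Big(5+\frac{V^+-V^-}t\Big),\qquad\|\Delta_A\|_{Q,3}\le6\omega(t).$$
Taking $t=C2^{-j}$ at level $j$, we find for large $k$ that
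$$\sup_Q\Gamma_3(k,\F,Q)\le C\sum_{j\ge k}2^j\omega(2^{-j})^2.$$
The right side tends to zero by the assumption on $\omega$. $\Box$

\subsection{Proof of Proposition \ref{P1}}
Take the class (\ref{class}) with
$$s_k=N_k:=2^k,\qquad h_k:=\frac{2^{-k/2}}{k+1},\qquad m_k:=4+\lceil\log_2(k+1)\rceil.$$
It is uniformly bounded, and it is pregaussian by Lemma \ref{L6}(a). Listing the sums over the blocks $j\le k$ gives $\log N_{[]}(Ch_k,\F,\nr{P,\infty})\le C2^k\log(k+2)$. Hence, for small $\e$,
$$\e^2\log N_{[]}(\e,\F,\nr{P,\infty})\le C\,\frac{\log\log(1/\e)}{\log^2(1/\e)},$$
and $J_r(1,\F,P)<\infty$ for every $r>2$.

Next, let $(\mathcal C_k)_{k\ge k_0}$ be any partitions with $\#\mathcal C_k\le2^{2^k}$. Fix $K\ge k_0$, and restrict them to the set $\F^K$ of sums $f=\sum_{k\le K}h_kg_k$ with all $g_k\in\mathcal S_k$. The conditional expectation of $f$ given coordinate $k$ equals $h_kg_k$ plus a constant that does not depend on $f$. For a cell $A$ of level $k$, let $U_A$ be the union of the supports of the components $g_k$ of its members. Conditioning on coordinate $k$ gives
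$$P(\Delta_A)\ge h_k\big(P(U_A)-2^{-m_k}\big)\ge h_k\big(P(U_A)-1/16\big).$$
Draw $f$ uniformly from $\F^K$. The arithmetic--geometric mean inequality, applied over the rows, shows that $f\in A$ with probability at most $P(U_A)^{2^k}$. So the probability that $f$ lies, at some level, in a cell with $P(U_A)\le1/8$ is at most $\sum_{k\ge0}2^{2^k}8^{-2^k}<1$. Some $f$ therefore has $P(\Delta_{C_k(f)})\ge h_k/16$ for all $k_0\le k\le K$. Since $P(\Delta)\le2[\Delta]_{P,2}$,
$$\Gamma_2(k_0,\F,P)\ge\frac1{32}\sum_{k=k_0}^K\frac1{k+1},$$
and $K$ is arbitrary.

Finally, the envelope $F$ is constant. Let $Q$ make coordinate $k$ uniform on $[2^k]\times\{1,2\}$. Consider the functions $h_kg$, $g\in\mathcal S_k$, whose map $\kappa$ takes its values in $\{1,2\}$. Their squared $L^2(Q)$ distances are $h_k^22^{-k}$ times the Hamming distances. By the Varshamov--Gilbert bound, for large $k$ there are $\exp(c2^k)$ of them that are $ch_k$-separated. The uniform entropy integral thus diverges, because $\sum_k2^{k/2}(h_k-h_{k+1})=\infty$. $\Box$

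\section{Appendix: a lemma on outer expectations}
\begin{lem}\label{LA}
Let $\mu$ be a Borel probability measure on $\ell^2$, and let $(b_\ba)_{\ba\in\ell^2}$ be any family of $1$-Lipschitz maps from $\R^N$ to $[-1,1]$. There is a jointly measurable family $(\bar b_\ba)$ of such maps with the following property. For every Markov kernel $K$ from $\ell^2$ to a measurable space, and every measurable $\R^N$-valued map $U(\ba,y)$,
$$\E^*b_\ba(U(\ba,y))=\E\,\bar b_\ba(U(\ba,y))\quad\text{under }\mu(d\ba)K(\ba,dy).$$
\end{lem}
\textbf{Proof}: For $x\in\mathbb Q^N$, let $c_x:\ell^2\to[-1,1]$ be a minimal measurable majorant of $\ba\mapsto b_\ba(x)$ with respect to $\mu$. Put
$$\bar b_\ba(u):=\min\Big\{1,\ \inf_{x\in\mathbb Q^N}\big(c_x(\ba)+|u-x|\big)\Big\}.$$
This map is jointly measurable, $1$-Lipschitz in $u$, and at least $b_\ba(u)$.

Let $\psi$ be a measurable majorant of $b_\ba(U)$. For each $x\in\mathbb Q^N$, the essential infimum of $\psi+|U-x|$ under $K(\ba,\cdot)$ is a measurable function of $\ba$ that majorizes $b_\ba(x)$. It is therefore at least $c_x(\ba)$ for $\mu$-almost every $\ba$. So, almost surely and for all $x\in\mathbb Q^N$,
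$$\psi\ge c_x(\ba)-|U-x|\ge\bar b_\ba(U)-2|U-x|.$$
Hence $\psi\ge\bar b_\ba(U)$ almost surely, which means that $\bar b_\ba(U)$ is a minimal measurable majorant of $b_\ba(U)$. $\Box$

\end{document}
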